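# Finite termination of derivative-free methods for piecewise affine monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many function values are needed to solve a monotone equation in $R^n$ exactly, when the function is affine off $p$ unknown hyperplanes and has at most $s\le p$ breakpoints on each line. Arithmetic is exact, and $p$ and the constants that define the condition number $\kappa$ are known. For strongly monotone functions, we combine hyperplane projections or cutting planes with nested Krylov iterations. The resulting randomized method finds the solution with probability at least $1-\delta$ after $n+O(s\min\{\kappa,n\}\log(\kappa np/\delta))$ evaluations. For fixed $\kappa>1$ and $\delta$, and $p$ polynomial in $n$, this is of order $n+s\log s$, and we prove that this order is optimal among all randomized methods. A second method covers all solvable piecewise affine monotone equations, including those with nonisolated solutions. Its number of evaluations is polynomial in $n$, $p$ and the condition number given by an error bound.

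*MSC:* 65H10, 65Y20, 90C33

*Keywords:* Monotone equation; Derivative-free method; Finite termination; Projection method; Evaluation complexity

## 1. Introduction

This paper concerns the equation

$$F(x)=0 \tag{1.1}$$

for a continuous map $F:R^n\to R^n$ that is monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge0,\quad\forall x,y\in R^n.$$

Only values of $F$ are available. When $F$ is affine and nonsingular, finitely many values give the exact solution. The conjugate gradient method [1] in the symmetric case and GMRES [2] in general stop within $n$ steps, and Gay [3] obtained a $2n$-step theorem for Broyden's method. Our purpose is to find what becomes of this property when $F$ is nonsmooth.

Solodov and Svaiter [4] globalized Newton's method for (1.1) by projecting onto separating hyperplanes. Yan, Peng and Li [5] joined this projection with two modified Hestenes–Stiefel directions and obtained derivative-free methods that converge for Lipschitz monotone equations, smooth or not. Many methods of this kind have followed; see [6] for a recent one. Their theory does not retain the finite termination of conjugate gradients. Potra et al. [7] proved local superlinear convergence of secant methods for semismooth equations in one variable and for two composite classes.

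For piecewise affine equations, finite termination has been proved for methods that have access to the affine pieces. Examples are the path method of Katzenelson [8] and the Newton-type methods of Fischer and Kanzow [9] and Griewank et al. [10]. Radons and Rump [11] gave conditions under which Newton's method solves an absolute value equation within $n+1$ iterations. With Jacobians formed by differences, that would mean about $n^2$ evaluations. Charisopoulos and Davis [12] obtained superlinear convergence for sharp semismooth problems by using generalized gradients. We know of no published work that determines the number of function values needed for an exact solution.

We treat maps that are affine off $p$ hyperplanes and have at most $s\le p$ breakpoints on each line. A typical example, with $s=p$, is

$$F(x)=Ax-b+\sum_{j=1}^{p}u_j\,|v_j^Tx-c_j|, \tag{1.2}$$

where all the data are unknown. Let $\kappa$ be the ratio of the Lipschitz constant to the modulus of strong monotonicity, and let $\delta\in(0,1/2]$ be the permitted probability of failure. We prove the following.

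1. A strongly monotone equation can be solved exactly with $n+O(s\min\{\kappa,n\}\log(\kappa np/\delta))$ evaluations (Theorem 2.1). The bound does not depend on the starting point or on how close the hyperplanes come to the solution.
2. For every $\kappa>1$ and large $n$ and $s$, every randomized method needs $n+\Omega(s\log\min\{s,n\})$ evaluations in the worst case (Theorem 3.1). For large $\kappa$ and $s$, it also needs $\Omega(s\log\kappa)$ (Theorem 3.2).
3. Without strong monotonicity, a solvable equation can be solved exactly with $O(pn(n+\kappa^2\log(2\kappa p)))$ evaluations, where $\kappa$ now comes from an error bound (Theorem 2.2).

In particular, take (1.2) with $p=n$ and a fixed $\kappa>1$. Such a strongly monotone map can have $2^n$ pieces, and the worst-case cost of solving it is $\Theta(n\log n)$ evaluations. So the $n$-step property survives up to a logarithm, and the logarithm cannot be removed. All results assume exact real arithmetic and count only evaluations. The methods use $p$ and the two constants in $\kappa$, and they are not low-storage methods.

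Several ideas are borrowed. Jumping over the scales at which nothing changes goes back to Tardos [13] and Vavasis and Ye [14] in linear programming. Our linear solver arranges recycled Krylov spaces [15] along the index tree of Fenwick [16]. The inner loop of the second method adapts the bundle step of [12]. The summation over a tree of time intervals in the lower bound follows Pătraşcu and Demaine [17].

Section 2 gives the two methods and proves their finite termination. Section 3 gives the lower bounds.

## 2. Algorithms and their finite termination

Let $X^*$ be the solution set of (1.1) and $x_0\notin X^*$ the starting point. The following conditions hold throughout this section.

**Assumption A.** (a) $F$ is monotone and Lipschitz continuous with constant $L$, and $X^*\neq\emptyset$.

(b) There are at most $p$ hyperplanes such that $F$ is affine on each component of the complement of their union. The restriction of $F$ to any line has at most $s$ breakpoints, where $1\le s\le p$.

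(c) There are $\mu>0$ and $D\in[\operatorname{dist}(x_0,X^*),\infty]$ such that

$$\mu\operatorname{dist}(x,X^*)\le\|F(x)\|,\quad\forall x\in\mathcal D:=\{x:\operatorname{dist}(x,X^*)\le D\}.$$

In (b), one can always take $s=p$. Condition (c) only names a constant. Indeed, by Robinson [18], a piecewise affine map with a zero satisfies $\operatorname{dist}(x,X^*)\le C\|F(x)\|$ for some $C$ whenever $\|F(x)\|$ is small, and this gives (c) for every finite $D$. If $F$ is strongly monotone,

$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2,\quad\forall x,y\in R^n, \tag{2.1}$$

then $X^*=\{x^*\}$ and (c) holds with $D=\infty$. We write

$$\kappa=L/\mu,\qquad r(x)=\|F(x)\|/\mu.$$

Thus $\operatorname{dist}(x,X^*)\le r(x)\le\kappa\operatorname{dist}(x,X^*)$ on $\mathcal D$.

We call the components in (b) *cells*, and the corresponding affine maps *pieces*. Two elementary facts will be used.

**(F1)** If two cells share a facet in the hyperplane $v^Tx=c$, with $\|v\|=1$, then their pieces differ by $u(v^Tx-c)$ for some $u$ with $\|u\|\le2L$. This follows from continuity.

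**(F2)** A uniform random point in a ball of radius $\rho$ lies within distance $h$ of a given hyperplane with probability at most $nh/\rho$. Indeed, if a central section of the ball has measure $\omega$, the slab cuts out volume at most $2h\omega$, while the ball contains a double cone of volume $2\rho\omega/n$.

### 2.1. Algorithms

Both methods need a way to reduce the residual by a given factor. We use the projection step of [4,5] with a fixed steplength:

$$z=x-\frac{F(x)}{2L},\qquad x^+=x-\lambda F(z),\qquad\lambda=\frac{F(z)^T(x-z)}{\|F(z)\|^2}. \tag{2.2}$$

**Lemma 2.1.** *Let $0<\eta\le1/2$.*

*(a) From $x\in\mathcal D$, $O(\kappa^2\log(\kappa/\eta))$ steps (2.2) give $x'\in\mathcal D$ with $r(x')\le\eta r(x)$ and $\|x'-x\|\le2r(x)$.*

*(b) Under (2.1), a point $x'$ with $r(x')\le\eta r(x)$ can be found from any $x$ with $O(\min\{\kappa,n\}\log(\kappa/\eta))$ evaluations.*

**Proof.** We may assume $F(x)\ne0$. Since $\|F(z)-F(x)\|\le\|F(x)\|/2$, we have $F(z)^T(x-z)\ge L\|x-z\|^2$ and $\lambda\ge1/(9L)$. For $\bar x\in X^*$,

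$$\|x^+-\bar x\|^2=\|x-\bar x\|^2-\lambda F(z)^T(x-z)-2\lambda F(z)^T(z-\bar x). \tag{2.3}$$

By monotonicity, the right side is at most $\|x-\bar x\|^2-\|F(x)\|^2/(36L^2)$. So the distance to each solution does not increase, and $\operatorname{dist}(\cdot,X^*)^2$ contracts by the factor $1-1/(36\kappa^2)$. This proves (a).

Under (2.1), the decrease in (2.3) is at least

$$\lambda\mu(\|x-z\|^2+\|z-x^*\|^2)\ge\|x-x^*\|^2/(18\kappa).$$

Hence $O(\kappa\log(\kappa/\eta))$ steps suffice.

If $n<\kappa$, we use cutting planes instead (cf. [19]). Start with the ball of radius $2r(x)$ about $x$. Evaluate $F$ at the centroid $c$ of the current body, and stop if $r(c)\le\eta r(x)$. Otherwise keep the points $y$ with $F(c)^T(c-y)\ge0$. In that case $\|c-x^*\|>\eta r(x)/\kappa$, and

$$F(c)^T(c-y)\ge\|c-x^*\|\,(\mu\|c-x^*\|-L\|y-x^*\|).$$

So the ball of radius $\eta r(x)/\kappa^2$ about $x^*$ is never cut. By Grünbaum's theorem [20], a cut through the centroid leaves at most the fraction $1-1/e$ of the volume. The process therefore stops after $O(n\log(\kappa/\eta))$ cuts. $\square$

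We denote the point $x'$ by $\mathrm{Reduce}(x,\eta)$. The first method uses version (b), and the second uses version (a).

The first method also solves linear systems $A_kx=b_k$, $k=0,1,\dots$, which arrive one at a time. The matrices met so far are available only through products with vectors. Consecutive matrices differ by unknown matrices of low rank.

For $k\ge1$, let $\nu(k)$ be the largest power of two that divides $k$. We precondition $A_k$ by $A_{k-\nu(k)}$. Each $k\ge1$ has a list of triples $(v,z,y)$, which is initially empty and is kept between calls. Let $V_k$ be the span of the vectors $v$ in this list.

**Procedure** $\mathrm{Solve}(k,b)$.

Step 0. If $k=0$, return $A_0^{-1}b$, where $A_0$ is formed once from $n$ products. Otherwise let $v:=b$.

Step 1. If $v\in V_k$, go to Step 3.

Step 2. Compute $z=\mathrm{Solve}(k-\nu(k),v)$ and $y=A_kz$. Append $(v,z,y)$ to list $k$. Let $v:=y$ and go to Step 1.

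Step 3. Write $b$ as a linear combination of the vectors $y$ in list $k$. Return the same combination of the vectors $z$.

**Lemma 2.2.** *Let $A_0,\dots,A_K$ be nonsingular, $K\ge1$, and $R=\sum_{k=1}^K\operatorname{rank}(A_k-A_{k-1})$. The calls $\mathrm{Solve}(k,b_k)$, $k=0,\dots,K$, return $A_k^{-1}b_k$. The total number of products that they use is at most*

$$n+(K+R)(3+\log_2\min\{K,n\}). \tag{2.4}$$

**Proof.** We prove correctness by induction on $k$. Put $C_k=A_kA_{k-\nu(k)}^{-1}$. Every triple in list $k$ satisfies $y=C_kv$. Suppose that $V_k$ is invariant under $C_k$ before a call, as it is initially. The call appends $b,C_kb,C_k^2b,\dots$ until the next vector lies in the enlarged space. At Step 3, therefore, $V_k$ contains $b$ and is again invariant. Since $C_k$ is nonsingular, the vectors $y$ form a basis of $V_k$. Thus Step 3 is possible and returns $A_k^{-1}b$.

The number of products with $A_k$, $k\ge1$, is the final dimension of $V_k$. With $j$ restricted to $\{1,\dots,K\}$, put

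$$E_k=\sum_{|j-k|<\nu(k)}\big(\operatorname{span}\{b_j\}+\operatorname{range}(A_j-A_{j-1})\big).$$

We show by downward induction that $V_k\subset E_k$. The range of $C_k-I$ is that of $A_k-A_{k-\nu(k)}$, which lies in $E_k$. So $E_k$ is invariant under $C_k$, and it suffices to check that the argument of every call $\mathrm{Solve}(k,\cdot)$ lies in $E_k$. This argument is either $b_k$ or a vector of $V_l$ for some $l$ with $l-\nu(l)=k$. In the latter case $2\nu(l)\le\nu(k)$, and hence $V_l\subset E_l\subset E_k$.

Fix a power of two $\nu\le K$. The indices with $\nu(k)=\nu$ are $\nu,3\nu,5\nu,\dots$, and their intervals $|j-k|<\nu$ are disjoint. So these indices use at most $K+R$ products together. There are at most $K/\nu$ of them, so they also use at most $nK/\nu$ products. We apply the first bound for $\nu\le n$ and the second for $\nu>n$. Adding the $n$ products with $A_0$ gives (2.4). $\square$

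Jacobians at successive iterates may differ by matrices of full rank, because many hyperplanes may pass near the solution. The first method avoids this by taking its differences at points displaced from the iterates in one fixed direction $w$. Both methods below stop as soon as they evaluate $F$ at a zero.

**Algorithm 2.1** (*Strongly monotone equations*).

Step 0. Given $x_0$ and $\delta\in(0,1/2]$, let $M=32np^3/\delta^2$ and $\eta=1/(5M\kappa^2)$. Draw $w$ uniformly from the unit ball. Let $k:=0$.

Step 1. Draw $\theta_k$ uniformly from $[1,2]$. Let $r_k=r(x_k)$, $t_k=\theta_kMr_k$ and $q_k=x_k+t_kw$.

Step 2. Compute $y_k=q_k-\mathrm{Solve}(k,F(q_k))$. Here the products with $A_j$, $j\le k$, are evaluated by

$$A_jz=\frac{\|z\|}{r_j}\Big(F\Big(q_j+\frac{r_jz}{\|z\|}\Big)-F(q_j)\Big). \tag{2.5}$$

Step 3. Let $\tilde x$ be whichever of $x_k$ and $y_k$ has the smaller residual, and let $x_{k+1}=\mathrm{Reduce}(\tilde x,\eta)$. Let $k:=k+1$ and go to Step 1.

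**Remark 2.1.** If a difference (2.5) crosses a hyperplane, Step 2 may break down. We then let $y_k=x_k$. In every case $r_{k+1}\le\eta r_k$. So the method converges for every Lipschitz strongly monotone map, whatever the random draws.

When the pieces may be singular, one piece need not locate a solution. The second method therefore collects one scalar equation from each of several pieces.

**Algorithm 2.2** (*Monotone equations*).

Step 0. Given $x_0$ and $\delta\in(0,1/2]$, let $\Lambda=(1+12\kappa)^n$ and $\eta=1/(20p\kappa\Lambda^2)$. Let $x_1=\mathrm{Reduce}(x_0,\eta)$ and $k:=1$.

Step 1. Let $y_0=x_k$, $S_0=R^n$ and $i:=0$.

Step 2. Let $\rho=r(y_i)/(8\kappa)$ and $h=\delta\rho/(4p^2n^2)$. Draw $q_i$ uniformly from the ball of radius $\rho$ about $y_i$. Let $G_i$ be the affine map that interpolates $F$ at $q_i,q_i+he_1,\dots,q_i+he_n$, where $e_1,\dots,e_n$ are the coordinate vectors. Put

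$$\ell_i(y)=\frac{F(y_i)^TG_i(y)}{\|F(y_i)\|},\qquad S_{i+1}=\{y\in S_i:\ell_i(y)=0\}.$$

Step 3. If $i<n$ and $S_{i+1}$ has a point within distance $9r(y_i)$ of $y_i$, let $y_{i+1}$ be the projection of $y_i$ onto $S_{i+1}$, let $i:=i+1$, and go to Step 2.

Step 4. Let $x_{k+1}=\mathrm{Reduce}(y_i,\eta)$. Let $k:=k+1$ and go to Step 1.

### 2.2. Finite termination

We begin with the main upper bound.

**Theorem 2.1.** *Let Assumption A and (2.1) hold. With probability at least $1-\delta$, Algorithm 2.1 finds $x^*$ within $s+1$ iterations, and uses*

$$n+O\big(s\min\{\kappa,n\}\log(\kappa np/\delta)\big) \tag{2.6}$$

*evaluations of $F$. The implied constant is absolute.*

**Proof.** Let $\gamma=\delta/(2np)$. By (F2), with probability at least $1-\delta/2$, the unit normal $v$ of each hyperplane satisfies $|v^Tw|\ge\gamma$. Almost surely, no point of the ray $\{x^*+tw:t>0\}$ lies on two hyperplanes. Fix a vector $w$ with both properties.

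Call iteration $k$ *good* if the closed ball of radius $2r_k$ about $x^*+t_kw$ meets no hyperplane. Given the past, each hyperplane excludes an interval of values of $\theta_k$ of length at most $4/(M\gamma)$. So the probability that one of the first $s+1$ iterations is performed and is not good is at most

$$\frac{4p(s+1)}{M\gamma}\le\frac\delta2.$$

Assume that these iterations are good. Since $\|x_k-x^*\|\le r_k$, all the points used in (2.5) with $j=k$ lie in the cell of $x^*+t_kw$. Let $G_k$ be the piece of this cell. Then (2.5) gives exact products with its Jacobian $A_k$, we have $\|A_k^{-1}\|\le1/\mu$, and $y_k$ is the zero of $G_k$.

Let $\tau$ be the largest breakpoint of $t\mapsto F(x^*+tw)$ in $(0,t_k)$, with $\tau=0$ if there is none. The maps $F$ and $G_k$ agree on the ray for $\tau\le t\le t_k$. Therefore

$$\|G_k(x^*)\|\le\|F(x^*+\tau w)\|+L\tau\le2L\tau,\qquad\|y_k-x^*\|\le2\kappa\tau.$$

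If $\tau=0$, then $y_k=x^*$. If $\tau>0$ and the method continues, then

$$t_{k+1}\le2M\eta\,r(y_k)\le4M\eta\kappa^2\tau<\tau.$$

Thus the number of breakpoints in $(0,t_k)$ decreases at every iteration. It is at most $s$ initially, so the method stops in an iteration with index $K\le s$.

The numbers $t_k$ decrease, and the ray crosses the hyperplanes transversally and one at a time. By (F1), each crossing changes the Jacobian by a matrix of rank at most one, and each nonzero change is a breakpoint. Hence

$$\sum_{k=1}^K\operatorname{rank}(A_k-A_{k-1})\le s.$$

By Lemma 2.2, the products cost at most $n+2s(3+\log_2n)$ evaluations. The points $x_0$, $q_k$ and $y_k$ cost $O(s)$ more. There are at most $s$ calls of Reduce, and $\log(\kappa/\eta)=O(\log(\kappa np/\delta))$. Lemma 2.1(b) now gives (2.6). $\square$

**Remark 2.2.** Apart from Lemma 2.1(b), the proof uses (2.1) only through $\|F(x)-F(y)\|\ge\mu\|x-y\|$. For monotone maps with this weaker property, we can use Lemma 2.1(a). Then (2.6) holds with $\kappa^2$ in place of $\min\{\kappa,n\}$.

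The next theorem allows singular pieces and nonisolated solutions.

**Theorem 2.2.** *Let Assumption A hold. With probability at least $1-\delta$, Algorithm 2.2 finds a point of $X^*$ within $p+1$ outer iterations, and uses*

$$O\big(pn(n+\kappa^2\log(2\kappa p))\big) \tag{2.7}$$

*evaluations of $F$.*

**Proof.** The first $p+1$ outer iterations draw at most $(p+1)(n+1)\le4pn$ points $q_i$. By (F2), with probability at least $1-\delta$, none of them is within its distance $h$ of a hyperplane. Assume this. Then each $G_i$ is the piece at $q_i$.

Consider one of these outer iterations that reaches Step 4. Let $i$ be its final inner index, and write $r_l=r(y_l)$. We have $\|G_l(y_l)-F(y_l)\|\le2L\|q_l-y_l\|\le\mu r_l/4$, so

$$\ell_l(y_l)\ge3\mu r_l/4,\qquad l\le i. \tag{2.8}$$

In particular, the dimensions of the affine sets $S_l$ decrease strictly, and $S_{n+1}=\emptyset$ if $i=n$. So in every case $S_{i+1}$ has no point within distance $9r_i$ of $y_i$.

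Step 3 gives $r_{l+1}\le(1+9\kappa)r_l$, and hence

$$r_l\le\Lambda r_0,\qquad\|y_l-x_k\|\le(\Lambda-1)r_0,\qquad l\le i. \tag{2.9}$$

By induction on $k$, we have $x_k\in\mathcal D$ and $r(x_k)\le\eta r(x_0)$. Indeed, these relations give $\operatorname{dist}(y_i,X^*)\le\Lambda\eta r(x_0)\le D$. So Lemma 2.1(a) applies in Step 4, and $r(x_{k+1})\le\eta\Lambda r_0\le r_0$.

Let $\bar x$ be a solution nearest to $x_{k+1}$. Then $\|\bar x-y_i\|\le3r_i$. Put $\varepsilon=\max_{l\le i}\|G_l(\bar x)\|$. We claim that

$$\varepsilon>\frac{\mu r_i}{2\Lambda}. \tag{2.10}$$

For $l<i$, (2.8) and Step 3 show that the gradient of $\ell_l$ along $S_l$ has norm at least $\mu/12$. Let $d_l=\operatorname{dist}(\bar x,S_l)$. At the projection of $\bar x$ onto $S_l$, we have $|\ell_l|\le\varepsilon+Ld_l$. Therefore

$$d_{l+1}\le d_l+12(\varepsilon+Ld_l)/\mu.$$

Since $d_0=0$, it follows that $\varepsilon+Ld_i\le\Lambda\varepsilon$. The projection $x'$ of $\bar x$ onto $S_i$ thus satisfies $\ell_i(x')\le\Lambda\varepsilon$ and $\|x'-y_i\|\le3r_i$. If (2.10) failed, (2.8) would give $\ell_i(x')\le\frac23\ell_i(y_i)$. Then $\ell_i$ would vanish at $y_i+\beta(x'-y_i)$ for some $\beta\in(0,3]$. This would be a point of $S_{i+1}$ within distance $9r_i$ of $y_i$, a contradiction.

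Choose $l$ with $\|G_l(\bar x)\|=\varepsilon$. Move the endpoint $\bar x$ of the segment $[q_l,\bar x]$ slightly into a cell whose closure contains $\bar x$. We can do so in such a way that the new segment crosses hyperplanes one at a time, and crosses only hyperplanes that meet $[q_l,\bar x]$. The last piece on it vanishes at $\bar x$. By (F1) and (2.10), some hyperplane $H$ that meets $[q_l,\bar x]$ satisfies

$$\operatorname{dist}(\bar x,H)\ge\frac{\varepsilon}{2Lp}>\frac{r_i}{4p\kappa\Lambda}=5\Lambda\eta r_i. \tag{2.11}$$

Let $B_k$ be the closed ball of radius $4\Lambda r(x_k)$ about $x_k$. By (2.9), it contains $q_l$ and $\bar x$, so it meets $H$. Moreover $\|x_{k+1}-x_k\|\le3\Lambda r_0$, and the radius of $B_{k+1}$ is at most $4\Lambda^2\eta r_0\le r_0$. Hence $B_{k+1}\subset B_k$. Every point of $B_{k+1}$ is within distance $5\Lambda\eta r_i$ of $\bar x$, so $B_{k+1}$ misses $H$ by (2.11).

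Thus each completed outer iteration lowers the number of hyperplanes that meet $B_k$, and at most $p$ iterations can be completed. Each costs $O(n^2)$ evaluations in Step 2 and $O(\kappa^2\log(\kappa/\eta))$ in Step 4. This gives (2.7). $\square$

## 3. Lower bounds

A *method with $N$ evaluations* produces points $q_1,\dots,q_{N+1}\in R^n$. Each point is a measurable function of a random seed and of the values returned at the earlier points. The last point is the output. The method may know $n$, $s$, $p$, $\mu$ and $L$, and there is no limit on its storage or arithmetic.

Our hard maps hide a thin fold at the zero of an affine map. The fold moves the zero slightly, the next fold is hidden at the new zero, and so on.

Fix $m\ge1$, $\sigma>0$ and $\omega_1\ge\dots\ge\omega_m>0$. Let $W\in R^{n\times(n+1)}$ and $u_j,v_j\in R^n$, $1\le j\le m$, have independent $N(0,\sigma^2)$ entries. Write $\hat x=(x^T,1)^T$. Define affine maps $G_j$, with Jacobians $A_j$ and zeros $\xi_j$, by

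$$G_0(x)=x+W\hat x,\qquad G_j(x)=G_{j-1}(x)+u_j\big(\omega_j+v_j^T(x-\xi_{j-1})\big).$$

Almost surely all the $A_j$ are nonsingular, and

$$A_j=A_{j-1}+u_jv_j^T,\qquad\xi_j-\xi_{j-1}=-\omega_jA_j^{-1}u_j\ne0. \tag{3.1}$$

Let

$$F_j(x)=G_0(x)+\sum_{i=1}^ju_i\,g_i\big(v_i^T(x-\xi_{i-1})\big),\qquad g_i(t)=\max\{0,\,2\omega_i-|t-\omega_i|\}.$$

The function $g_i$ equals $\omega_i+t$ on $[-\omega_i,\omega_i]$ and vanishes outside $[-\omega_i,3\omega_i]$. It is a linear combination of three absolute values, so $F_m$ has the form (1.2) with $3m$ terms.

We first study a *simulated run* of a method. A counter $j$ starts at zero. When the method produces a point, we raise $j$ by one if that point equals $\xi_j$. If $j$ has reached $m+1$, the run ends and is called *complete*. Otherwise the point is assigned to *stage $j$* and is answered by the value of $F_j$. Let $N_j$ be the number of points of stage $j$. These points differ from $\xi_j$, and they do not depend on $\omega_i$, $u_i$ or $v_i$ for $i>j$.

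We use the following standard property of Gaussian matrices.

**Lemma 3.1.** *Let $V$ have independent $N(0,\sigma^2)$ entries and be independent of a sigma-field $\mathcal F_0$. Suppose that $z_t$ is $\mathcal F_{t-1}$-measurable, where $\mathcal F_t$ is generated by $\mathcal F_0$ and $Vz_1,\dots,Vz_t$. Let $y$ be $\mathcal F_t$-measurable. On the event $y\notin\operatorname{span}\{z_1,\dots,z_t\}$, the conditional law of $Vy$ given $\mathcal F_t$ has a density.*

**Proof.** By induction on $t$ and rotation invariance, the restriction of $V$ to the orthogonal complement of $z_1,\dots,z_t$ is, given $\mathcal F_t$, again a matrix with independent $N(0,\sigma^2)$ entries. The vector $y$ has a nonzero component in this complement. $\square$

**Lemma 3.2.** *Let $d=\lfloor\log_2\min\{m,\sqrt n\}\rfloor$. Almost surely, if the simulated run is complete, then*

$$N_0\ge n+1,\qquad N_1+\dots+N_m\ge md/4.$$

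**Proof.** In stage 0, the method observes products of $W$ with the vectors $\hat q_t$. By Lemma 3.1 and induction, the linear map $[I\ \ 0]+W$ is almost surely injective on $\operatorname{span}\{\hat q_1,\dots,\hat q_t\}$ for $t\le n$. Its value at $\hat q_{n+1}$ is also nonzero almost surely, by injectivity if $\hat q_{n+1}$ lies in that span and by Lemma 3.1 otherwise. So none of the first $n+1$ points is $\xi_0$.

For the second inequality, we show that every block of $2^d$ consecutive stages $e-2^d+1,\dots,e$ in $\{1,\dots,m\}$ has at least $d2^{d-1}$ points. This suffices, because there are at least $m/2^{d+1}$ disjoint blocks. Consider the event that the run is complete and a given block has fewer points.

For $e-2^d\le a<c\le e$, take the points of the run from the point $\xi_a$ that ends stage $a$ to the point $\xi_c$ that ends stage $c$, both included. Let $X_{a,c}$ be the span of their differences. Then

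$$X_{a,c}=X_{a,b}+X_{b,c}\quad(a<b<c),\qquad\dim X_{j-1,j}\le N_j.$$

The vectors $u_j$ of the block are almost surely linearly independent, since $2^d\le n$. Put

$$U_a=\operatorname{span}\{u_{a+1},\dots,u_e\},\qquad K_a=A_e^{-1}U_a=A_a^{-1}U_a.$$

The last equality holds because the range of $A_e-A_a$ lies in $U_a$. The spaces $K_a$ decrease with $a$. Define

$$\phi(a,c)=\dim(X_{a,c}+K_a)-\dim K_a.$$

We claim that, almost surely on our event, whenever $b-a=c-b=l$,

$$\phi(a,b)+\phi(b,c)-\phi(a,c)\ge l. \tag{3.2}$$

Write $X=X_{a,b}$, $Y=X_{b,c}$ and $Y'=Y\cap(X+K_a)$. We have

$$\phi(a,c)-\phi(a,b)=\dim Y-\dim Y',\qquad\phi(b,c)=\dim Y-\dim(Y\cap K_b).$$

Let $P:R^n\to R^n/U_b$ be the map

$$Py=A_by+U_b=A_ay+\sum_{a<i\le b}u_i\,v_i^Ty+U_b. \tag{3.3}$$

Its kernel is $K_b$, and $Y\cap K_b\subset Y'$. So the left side of (3.2) equals $\dim PY'$.

We first show that $Y'$ has at least $l$ dimensions beyond $X$. By (3.1), $\xi_j-\xi_{j-1}\in K_{j-1}\setminus K_j$. So these vectors, for $b<j\le c$, are linearly independent and lie in $Y'$. The matrix $A_b$ maps them into $\operatorname{span}\{u_{b+1},\dots,u_c\}$. Their span is therefore

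$$Z=A_b^{-1}\operatorname{span}\{u_{b+1},\dots,u_c\}.$$

The Gaussian vectors $u_{b+1},\dots,u_c$ are independent of $(X,A_b)$, and on our event

$$\dim X+l\le(d+1)2^{d-1}\le4^d\le n.$$

Hence $X\cap Z=\{0\}$ almost surely, and

$$\dim(X+Y')-\dim X\ge l. \tag{3.4}$$

Next we show that each of these dimensions raises the rank of $P$, until the rank reaches $l$. Let $V$ have the rows $v_{a+1}^T,\dots,v_b^T$. Let $\mathcal F_0$ be generated by the seed and all the other random data. It determines $K_a$ and the run up to the point $\xi_a$. From that point on let $z_t=q_t-\xi_a$, and before it let $z_t=0$.

Suppose that the counter equals $j$ when $q_t$ is produced. Then $\xi_0,\dots,\xi_{j-1}$ are earlier points of the run. So $\mathcal F_0$ and $Vz_1,\dots,Vz_t$ determine $v_i^T(q_t-\xi_{i-1})$ for all $i\le j$. They therefore determine $G_j(q_t)$, whether the counter is raised, the answer at $q_t$, and the next point $q_{t+1}$. Thus Lemma 3.1 applies.

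For $q_t$ between $\xi_b$ and $\xi_c$, let $Y_t$ be the span of the differences of the points from $\xi_b$ to $q_t$. Put $Y_t'=Y_t\cap(X+K_a)$. Then

$$\operatorname{span}\{z_1,\dots,z_t\}=X+Y_t,\qquad X+Y_t'=(X+Y_t)\cap(X+K_a). \tag{3.5}$$

The dimension of $X+Y_t'$ grows by at most one at each step. By (3.4), it grows at least $l$ times. At such a time $t$, choose $y\in Y_t'\setminus(X+Y_{t-1}')$. Both the occurrence of the growth and the choice of $y$ are determined by $\mathcal F_{t-1}$, as is the space $PY_{t-1}'$. By (3.5), $y\notin\operatorname{span}\{z_1,\dots,z_{t-1}\}$.

Lemma 3.1 and (3.3) now show that, given $\mathcal F_{t-1}$, the vector $Py$ has a density on an affine space of dimension $l$. If $\dim PY'_{t-1}<l$, it follows that $Py\notin PY'_{t-1}$ almost surely. Hence $\dim PY'\ge l$, which proves (3.2).

Finally, bisect the block repeatedly and sum (3.2) over all the bisections. Each of the $d$ levels contributes $2^{d-1}$. Since $\phi\ge0$, summing over the stages $j$ of the block gives

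$$\sum_jN_j\ge\sum_j\phi(j-1,j)\ge d2^{d-1}.$$

So the event under consideration has probability zero. $\square$

We now pass from simulated runs to runs on a fixed map.

**Theorem 3.1.** *Let $0<\mu<L$, $s\ge3$, $m=\lfloor s/3\rfloor$, and*

$$N\le n+\frac m4\left\lfloor\log_2\min\{m,\sqrt n\}\right\rfloor.$$

*For every method with $N$ evaluations and every $\varepsilon\in(0,1)$, there is an $L$-Lipschitz map of the form (1.2), with at most $s$ terms and satisfying (2.1), whose zero the method returns with probability at most $\varepsilon$.*

**Proof.** After scaling, we may assume $\mu\le1-\alpha$ and $L\ge1+\alpha$ for some $\alpha\in(0,1/3]$. Let $E$ be the event

$$\|W\|+\sum_j\|u_j\|\le\alpha,\qquad\max_j\|v_j\|\le1.$$

Choose $\sigma$ so small that $E$ has probability at least $1/2$. On $E$, the map $F_m(x)-x$ is $\alpha$-Lipschitz, so $F_m$ belongs to the required class. Also $\|A_j^{-1}\|\le3/2$, and (3.1) gives

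$$\|\xi_i-\xi_j\|\le\omega_{j+1}/2,\qquad i>j. \tag{3.6}$$

In particular, $|v_i^T(\xi_m-\xi_{i-1})|\le\omega_i$ for all $i$. Hence $F_m(\xi_m)=G_m(\xi_m)=0$.

For $j<m$, let

$$T_j=\{x:|v_i^T(x-\xi_j)|\le4\omega_{j+1}\text{ for some }i>j\}.$$

On $E$, (3.6) shows that $\xi_m\in T_j$ and that $F_m=F_j$ outside $T_j$.

The finitely many points of stage $j$ differ from $\xi_j$. Neither they nor $\xi_j$ depend on $v_i$ or $\omega_i$ for $i>j$. So, for fixed $\omega_1,\dots,\omega_j$, the probability that one of them lies in $T_j$ tends to zero with $\omega_{j+1}$. Choose $\omega_1\ge\omega_2\ge\cdots$ successively so that each of these $m$ probabilities is at most $\varepsilon/(2m)$.

Suppose that $E$ occurs and that no point of any stage $j<m$ lies in $T_j$. Then the simulated run, as long as it lasts, agrees with the true run on $F_m$, and no point assigned to a stage equals $\xi_m$. The output can therefore be $\xi_m$ only if the simulated run is complete. A complete run has $N_0+\dots+N_m\le N$, which has probability zero by Lemma 3.2.

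Thus the probability of success, conditional on $E$, is at most $\varepsilon$. It is then at most $\varepsilon$ for some fixed choice of the data in $E$. $\square$

For affine equations, $n+1$ evaluations suffice whatever the condition number. The next theorem shows that in the nonsmooth case the condition number must enter.

**Theorem 3.2.** *Let $s\ge6$ and $\kappa\ge6$. Suppose that a method with $N$ evaluations succeeds with probability at least $1/2$ on every map that satisfies (2.1) and Assumption A with $p=s$. Then*

$$N\ge\lfloor s/6\rfloor\log_3\big(\lfloor\kappa/6\rfloor/3\big)-1.$$

**Proof.** Let $m=\lfloor s/6\rfloor$, $\beta=\lfloor\kappa/6\rfloor$ and $h=1/(2\beta)$. Divide $[-1/2,1/2)$ into $\beta$ equal intervals, and choose one of them, $J=[a-h,a+h)$. Define

$$f(t)=\begin{cases}t,&|t|\ge1,\\(t-1)/2,&-1\le t\le a-h,\\t-a,&|t-a|\le h/2,\\(t+1)/2,&a+h\le t\le1,\end{cases}$$

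and interpolate linearly on the two gaps. The slopes on the gaps are $(1\pm a)/h$, so all slopes lie in $[1/2,3\beta]$.

On the middle interval, replace $t-a$ by $\frac h2\tilde f(2(t-a)/h)$, where $\tilde f$ is another function of the same kind. Continue in this way for $m$ levels in all. We obtain $\beta^m$ functions with distinct zeros, each with at most $6m$ breakpoints. The maps $F(x)=2\mu(f(x_1),x_2,\dots,x_n)^T$ belong to the required class.

To evaluate $f$ at a point, it suffices to ask, at the first level whose interval is still unknown, whether the point lies to the left of that interval, inside it, or to the right. The answers "left" and "right" determine the value. The answer "inside" identifies the interval, and we pass to the next level. So $N$ evaluations require at most $N+m$ questions with three answers each. For a fixed seed, the method therefore has at most $3^{N+m}$ outputs on this family. Averaging over the seed gives $3^{N+m}\ge\beta^m/2$, and the result follows. $\square$

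**Corollary 3.1.** *Fix $\delta\in(0,1/2]$ and $C\ge1$. Let $N^*$ be the least number of evaluations with which a method returns the exact solution, with probability at least $1-\delta$, for every map that satisfies Assumption A and (2.1).*

*(a) If $\kappa>1$ is fixed and $s\le p\le n^C$, then $N^*=\Theta(n+s\log s)$ as $n\to\infty$.*

*(b) If $n$ is fixed and $6\le s\le p\le\kappa^C$, then $N^*=\Theta(s\log\kappa)$ as $\kappa\to\infty$.*

**Proof.** In (a), Theorem 2.1 gives $n+O(s\log n)$, which is $O(n+s\log s)$. If $s\le\sqrt n$, the matching lower bound $n$ holds already for affine maps, by the first part of the proof of Lemma 3.2. If $s>\sqrt n$, the lower bound follows from Theorem 3.1. Part (b) follows from Theorems 2.1 and 3.2. $\square$

When $n$ and $\kappa$ both grow, a factor of about $\min\{\kappa,n\}$ remains between our upper and lower bounds for the cost of one breakpoint. We also do not know whether (2.7) can be reduced to a nearly linear bound.
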